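\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\step}[1]{\underline{(\ref{#1}):}}

\title{On the Structure of Optimal Non-Linear Codes \\ with Locality Dividing the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take a systematic, possibly non-linear, $(n,q^k,d)_q$ code in which every information symbol is a function of at most $r$ other symbols. Suppose that $r\mid k$, that $r<k$, and that the length meets the lower bound $n\ge k+k/r+d-2$. Forbes and Yekhanin proved that the local constraints of such a code have size exactly $r+1$, can be solved for any of their symbols, and are pairwise disjoint. We give a short proof of this theorem from a single inequality on the sizes of projections of the code. The same inequality yields the length bound itself and, for $d<r+3$, their results on parity symbols.
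\end{abstract}

\section{Introduction}

A coordinate of a code has locality $r$ when its value can be computed from at most $r$ of the remaining coordinates. Gopalan, Huang, Simitci and Yekhanin~\cite{GHSY} showed that a linear code of length $n$, dimension $k$ and distance $d$ whose information coordinates have locality $r$ satisfies
\begin{equation}
\label{eq:bound}
n\ge k+\left\lceil\frac{k}{r}\right\rceil+d-2.
\end{equation}
A code attaining equality is called \emph{optimal}. They also described the optimal linear codes with $r\mid k$ and $r<k$. The bound was carried over to non-linear codes by Papailiopoulos and Dimakis~\cite{PD}, and the structure theorems by Forbes and Yekhanin~\cite{FY}.

The obstacle in the non-linear case is that a local constraint need not be \emph{reversible}. In the binary code $\{(a,b,ab)\}$, the first two symbols determine the third, but the last two do not determine the first. To exclude this behavior in optimal codes, the proof in~\cite{FY} builds a chain of sub-codes by averaging and shows that every step of the construction is tight. It then repeats the construction in the opposite order to reach an MDS sub-code, and transfers reversibility from that sub-code to the whole code. Short proofs of~\eqref{eq:bound} for non-linear codes have since appeared~\cite{CM,WZ}, but we know of no other proof of the structure theorem for general codes. Related structure theorems, such as those of~\cite{SDYL,WFEH,CS}, concern linear codes or matroids, where minimal constraints are always reversible.

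In this paper we reprove all three theorems of~\cite{FY}, for every alphabet and under the original hypotheses, without passing to sub-codes. Reversibility has the following explanation. In an optimal code with $r\mid k$, \emph{every} set of $r$ coordinates takes all $q^r$ values. A local constraint on $r+1$ coordinates takes at most $q^r$ values. Hence erasing any one of its coordinates loses nothing. More generally, for $1\le j\le k/r$, we show that a set of $s<j(r+1)$ coordinates takes at least $q^{s-j+1}$ values (Corollary~\ref{cor:profile}). The case $j=1$ gives the size and reversibility of the constraints, the case $j=2$ gives their disjointness, and the case $j=k/r$ bounds the locality of the remaining parities when $d<r+3$.

The tools are not new. Growing a set of coordinates one constraint at a time is the method of~\cite{GHSY}, as is starting from a constraint that one wants to study. Cadambe and Mazumdar~\cite[Lemma~1]{CM} carry out this growth with projection sizes, starting from the empty set, and our proof of~\eqref{eq:bound} is essentially theirs; see also~\cite[Proposition~1]{WZ}. The function $\rho$ below is a counting version of the nullity used in~\cite{WFEH,WFH}. For linear codes, Corollary~\ref{cor:profile} is a bound on the generalized Hamming weights of the dual code, which were studied by Hao, Xia, Chen and Fu~\cite{HXCF}. Our contribution is to start the growth from an \emph{arbitrary} set of coordinates of a non-linear code, in particular from a constraint with one coordinate erased, and to observe that the resulting count already forces reversibility.

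\section{Preliminaries}

\subsection{Notation}

The alphabet $\Sigma$ is any finite set of size $q\ge2$, and $n,k,d,r$ are positive integers. We write $[n]=\{1,\ldots,n\}$. For $A\subseteq[n]$, the restriction of $\vec{x}\in\Sigma^n$ to $A$ is $\vec{x}|_A$, and the projection of $\cC\subseteq\Sigma^n$ to $A$ is $\cC_A=\{\vec{x}|_A:\vec{x}\in\cC\}$.

\subsection{Definitions}

\begin{definition}
An $(n,q^k,d)_q$ \textbf{code} is a set $\cC\subseteq\Sigma^n$ of $q^k$ words, any two of which differ in at least $d$ coordinates. It is \textbf{systematic} if $\cC_{[k]}=\Sigma^k$. In that case the coordinates in $[k]$ are the \textbf{information symbols} and the others are the \textbf{parities}.
\end{definition}

Since there are at least two codewords, we always have $1\le n-d+1\le n$.

\begin{definition}
A set $S\subseteq[n]$ \textbf{determines} the coordinate $i$ if any two codewords that agree on $S$ also agree at $i$. The \textbf{locality} of $i$ is the least size of a set $S\subseteq[n]\setminus\{i\}$ that determines $i$. A systematic code has \textbf{information locality $r$} if each $i\in[k]$ has locality at most $r$.
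\end{definition}

We will measure how far a set of coordinates is from taking all possible values.

\begin{definition}
The \textbf{redundancy} of $A\subseteq[n]$ is the real number $\rho(A)=|A|-\log_q|\cC_A|$.
\end{definition}

Thus $\rho(\emptyset)=0$, and $\rho([k])=0$ in a systematic code.

\section{Locality Bounds and the Structure of Optimal Codes}

We first prove one inequality on redundancy, and then deduce the length bound and the two structure theorems from it. We begin with two elementary facts, the second of which is the observation behind the Singleton bound.

\begin{lemma}
\label{lem:basic}
Let $\cC$ be an $(n,q^k,d)_q$ code and let $A\subseteq[n]$.
\begin{enumerate}
\item For $i\notin A$ we have $\rho(A)\le\rho(A\cup\{i\})\le\rho(A)+1$, with equality on the right if and only if $A$ determines $i$.\label{basic:step}
\item If $|A|\ge n-d+1$, then restriction to $A$ is injective on $\cC$, and so $\rho(A)=|A|-k$.\label{basic:large}
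\end{enumerate}
\end{lemma}
\begin{proof}
Erasing coordinate $i$ maps $\cC_{A\cup\{i\}}$ onto $\cC_A$. This map is at most $q$-to-one, and it is injective exactly when $A$ determines $i$. This proves~(\ref{basic:step}). For~(\ref{basic:large}), distinct codewords agree in at most $n-d$ coordinates.
\end{proof}

In particular $\rho$ is monotone. By adding first $S$ and then $i$ to $A$, we also get
\begin{equation}
\label{eq:add}
\rho(A\cup S\cup\{i\})\ge\rho(A)+1
\qquad\text{whenever $S$ determines $i$ and $i\notin A\cup S$.}
\end{equation}
Locality therefore lets us gain a unit of redundancy at the cost of $r+1$ coordinates, while the distance limits the total that can be gained.

\begin{lemma}
\label{lem:growth}
Let $\cC$ be a systematic $(n,q^k,d)_q$ code with information locality $r$, let $A\subseteq[n]$, and let $t\ge0$ be an integer. If $|A|+t(r+1)\le n-d+1$, then
\[\rho(A)+t\le n-d+1-k.\]
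\end{lemma}
\begin{proof}
Any set $B\subsetneq[n]$ can be enlarged by at most $r+1$ coordinates so that its redundancy rises by at least $1$. Indeed, if $B$ misses an information symbol $i$, add $i$ together with at most $r$ other coordinates that determine it, and use~\eqref{eq:add}. Otherwise $B\supseteq[k]$ determines every coordinate, and adding any one new coordinate will do.

Starting from $A$, do this $t$ times, and then add arbitrary coordinates until there are exactly $n-d+1$. The hypothesis leaves room for all these steps. The final set has redundancy at least $\rho(A)+t$, and by Lemma~\ref{lem:basic}(\ref{basic:large}) its redundancy is $n-d+1-k$.
\end{proof}

The length bound is the case of the empty set.

\begin{theorem}[\cite{GHSY,PD,FY}]
\label{thm:bound}
Every systematic $(n,q^k,d)_q$ code with information locality $r$ satisfies $n\ge k+\lceil k/r\rceil+d-2$.
\end{theorem}
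\begin{proof}
Write $n-d+1=k+m-1$, and use Lemma~\ref{lem:growth} with $A=\emptyset$. Taking $t=0$ gives $m\ge1$. For $t=m$ the conclusion of the lemma is false, so its hypothesis is false, that is, $m(r+1)\ge k+m$. Hence $m\ge\lceil k/r\rceil$.
\end{proof}

For optimal codes with $r\mid k$, Lemma~\ref{lem:growth} takes the following form.

\begin{corollary}
\label{cor:profile}
Let $\cC$ be a systematic $(n,q^k,d)_q$ code with information locality $r$, where $k=mr$ for an integer $m$ and $n=k+m+d-2$. Then for all $A\subseteq[n]$ and $j\in[m]$,
\[|A|<j(r+1)\quad\Longrightarrow\quad\rho(A)\le j-1.\]
\end{corollary}
\begin{proof}
Here $n-d+1=m(r+1)-1$ and $n-d+1-k=m-1$. Take $t=m-j$.
\end{proof}

We can now prove the main structure theorem. In~\cite{FY} it is stated for information symbols $i$ and $i'$, but the proof below applies to all coordinates alike.

\begin{theorem}[\cite{FY}]
\label{thm:structure}
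Assume that $r\mid k$, $r<k$ and $n=k+k/r+d-2$, and that $\cC$ is a systematic $(n,q^k,d)_q$ code with information locality $r$. Let $i,i'\in[n]$, not necessarily distinct, be determined by sets $S\subseteq[n]\setminus\{i\}$ and $S'\subseteq[n]\setminus\{i'\}$ respectively, each of size at most $r$. Put $G=S\cup\{i\}$ and $G'=S'\cup\{i'\}$. Then
\begin{enumerate}
\item $|S|=r$.\label{str:size}
\item Every $a\in G$ is determined by $G\setminus\{a\}$.\label{str:rev}
\item Either $G=G'$ or $G\cap G'=\emptyset$.\label{str:disj}
\item There is a partition of $[n]$ into sets $I,L,H$ of sizes $k$, $k/r$ and $d-2$ such that $\cC_I=\Sigma^k$. With $I$ as the information symbols, the parities in $L$ depend on pairwise disjoint sets of $r$ information symbols, and the parities in $H$ are functions of the $k$ information symbols.\label{str:form}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=k/r\ge2$. By~\eqref{eq:add} with $A=\emptyset$, we have $\rho(G)\ge1$. By Corollary~\ref{cor:profile} with $j=1$, every set of at most $r$ coordinates has redundancy $0$.

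\step{str:size} These two facts give $|G|\ge r+1$, so $|S|=r$.

\step{str:rev} They also give $\rho(G)\ge1=\rho(G\setminus\{a\})+1$. By Lemma~\ref{lem:basic}(\ref{basic:step}), $G\setminus\{a\}$ determines $a$.

\step{str:disj} Items~(\ref{str:size}) and~(\ref{str:rev}) apply to $G'$ as well. So if $G\ne G'$, there is some $a\in G'\setminus G$, and it is determined by $G'\setminus\{a\}$. Then~\eqref{eq:add} gives $\rho(G\cup G')\ge\rho(G)+1\ge2$. By Corollary~\ref{cor:profile} with $j=2$ we have $|G\cup G'|\ge2(r+1)$, so the two sets are disjoint.

\step{str:form} Call any set $G$ as in the statement a \emph{group}. The groups cover $[k]$, and by~(\ref{str:size}) and~(\ref{str:disj}) they are pairwise disjoint sets of size $r+1$. No group lies inside $[k]$, because $\rho([k])=0$. Thus each group contains at most $r$ information symbols, and there are at least $m$ groups.

Choose $m$ groups. From each, put one coordinate in $L$ and the other $r$ in $I$. Let $H$ consist of the $n-m(r+1)=d-2$ coordinates left over. By~(\ref{str:rev}), each coordinate in $L$ is a function of the other $r$ members of its group, and it changes whenever exactly one of them changes. Two codewords that agree on $I$ therefore agree on the $n-d+2$ coordinates of $I\cup L$, and so are equal. As $|\cC|=q^k$, restriction to $I$ is a bijection from $\cC$ to $\Sigma^k$.
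\end{proof}

When $d<r+3$ there is room for only $k/r$ groups, and the original information symbols can be kept. The deduction follows~\cite{GHSY,FY}, with Corollary~\ref{cor:profile} taking the place of MDS sub-codes in the last item.

\begin{theorem}[\cite{FY}]
\label{thm:canonical}
Assume that $r\mid k$, $r<k$, $n=k+k/r+d-2$ and $d<r+3$, and that $\cC$ is a systematic $(n,q^k,d)_q$ code with information locality $r$. Then the parities split into a set $L$ of size $k/r$ and a set $H$ of size $d-2$ such that
\begin{enumerate}
\item The members of $L$ depend on pairwise disjoint sets of $r$ information symbols.\label{can:light}
\item Every member of $H$ depends on every information symbol.\label{can:heavy}
\item Every member of $L$ has locality exactly $r$.\label{can:lightloc}
\item Every member of $H$ has locality at least $k-(k/r-1)(d-3)$, which exceeds $r$.\label{can:heavyloc}
\end{enumerate}
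\end{theorem}
\begin{proof}
\step{can:light} Let $m=k/r$. We saw above that there are at least $m$ groups. Since they are disjoint and $n=m(r+1)+d-2<(m+1)(r+1)$, there are exactly $m$, say $G_1,\ldots,G_m$. They cover the $mr$ information symbols and contain at most $r$ apiece, so each consists of $r$ information symbols and one parity. In the proof of Theorem~\ref{thm:structure}(\ref{str:form}) we may therefore take $I=[k]$, with $L$ the set of these $m$ parities and $H$ the set of coordinates in no group.

\step{can:heavy} Changing one information symbol can affect only that symbol, the parity of its group, and $H$. These are $d$ coordinates in total, so all of them must change.

\step{can:lightloc} The locality is at most $r$ by Theorem~\ref{thm:structure}(\ref{str:rev}), and no smaller by Theorem~\ref{thm:structure}(\ref{str:size}).

\step{can:heavyloc} Let $S\subseteq[n]\setminus\{h\}$ determine $h\in H$. Fix $b\in[m]$, and let $U$ be the union of the $m-1$ groups other than $G_b$. Applying~\eqref{eq:add} once for each of these groups and once for $h$ gives $\rho(U\cup S\cup\{h\})\ge m$. By Corollary~\ref{cor:profile} with $j=m$, this set has at least $m(r+1)$ elements. Hence
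\[|S\cap G_b|+|S\cap H|=|S\setminus U|\ge m(r+1)-(m-1)(r+1)-1=r.\]
Summing over $b$ gives $|S|+(m-1)|S\cap H|\ge k$. Since $|S\cap H|\le d-3<r$ and $m\ge2$,
\[|S|\ge k-(m-1)(d-3)>k-(m-1)r=r.\qedhere\]
\end{proof}

\begin{thebibliography}{WFEH15}

\bibitem[CM13]{CM}
V.~Cadambe and A.~Mazumdar.
An upper bound on the size of locally recoverable codes.
arXiv:1308.3200, 2013.

\bibitem[CS21]{CS}
H.~Cai and M.~Schwartz.
On optimal locally repairable codes and generalized sector-disk codes.
\emph{IEEE Transactions on Information Theory}, 67(2), 2021. arXiv:2001.02909.

\bibitem[FY13]{FY}
M.~Forbes and S.~Yekhanin.
On the locality of codeword symbols in non-linear codes.
arXiv:1303.3921, 2013.

\bibitem[GHSY12]{GHSY}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin.
On the locality of codeword symbols.
\emph{IEEE Transactions on Information Theory}, 58(11):6925--6934, 2012. arXiv:1106.3625.

\bibitem[HXCF17]{HXCF}
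J.~Hao, S.-T.~Xia, B.~Chen, and F.-W.~Fu.
On the weight hierarchy of locally repairable codes.
arXiv:1702.05848, 2017.

\bibitem[PD12]{PD}
D.~S.~Papailiopoulos and A.~G.~Dimakis.
Locally repairable codes.
In \emph{IEEE International Symposium on Information Theory}, pages 2771--2775, 2012. arXiv:1206.3804.

\bibitem[SDYL13]{SDYL}
W.~Song, S.~H.~Dau, C.~Yuen, and T.~J.~Li.
Optimal locally repairable linear codes.
arXiv:1307.1961, 2013.

\bibitem[WFEH15]{WFEH}
T.~Westerb\"ack, R.~Freij, T.~Ernvall, and C.~Hollanti.
On the combinatorics of locally repairable codes via matroid theory.
arXiv:1501.00153, 2015.

\bibitem[WFH15]{WFH}
T.~Westerb\"ack, R.~Freij-Hollanti, and C.~Hollanti.
Applications of polymatroid theory to distributed storage systems.
arXiv:1510.02499, 2015.

\bibitem[WZ14]{WZ}
A.~Wang and Z.~Zhang.
Repair locality from a combinatorial perspective.
In \emph{IEEE International Symposium on Information Theory}, pages 1972--1976, 2014. arXiv:1401.2607.

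\end{thebibliography}

\end{document}
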